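# AN OPTIMAL EXPONENTIAL BOUND FOR PARSING WITH CONVERGENT FEATURE GRAMMARS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wintner and Francez proved that bottom-up parsing with typed feature structures terminates when the grammar is off-line parsable and the structures are acyclic. Their theorem gives no time bound. We weaken both assumptions and determine the resulting complexity.

We consider fixed grammars without empty rules that have **bounded width** (a sequence of unit rules passes through boundedly many pairwise incomparable structures) and are **convergent** (repeating one sequence of unit rules cannot generalize a constituent forever). For these grammars the chart parser stops after $2^{O(n)}$ transitions, and recognition takes deterministic time $2^{O(n)}$. They generate exactly the languages of nonempty strings in $\mathsf E=\mathrm{DTIME}(2^{O(n)})$. If convergence is dropped, every recursively enumerable language of nonempty strings is generated.

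## 1 Introduction

Grammars over typed feature structures (TFSs, [2]) can simulate Turing machines, so termination of parsing requires a restriction on the grammar. The usual restrictions are known as *off-line parsability* ([7, 10]). Jaeger, Francez and Wintner ([6]) compare their variants and give a decidable one. Torenvliet and Trautwein ([11]) obtain the classes NP and NE from restrictions that explicitly bound the length of derivations.

The restriction of Wintner and Francez ([12]) places no such bound. It limits only the *incomparable* structures over a substring, and lets a derivation pass through any number of increasingly general ones. Their termination theorem ([12, Theorem 4.24]) relies on the well-foundedness of subsumption. In [13] they show that well-foundedness fails for cyclic structures, and state the theorem for acyclic ones. To our knowledge no time bound is known for this class. The rank used in [13] counts paths, so it can be exponential in the number of nodes, and applying it at each level of a derivation gives a tower of exponentials.

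We show that grammar rules cannot exploit the long descending chains of the subsumption order. For fixed grammars without empty rules, as in [12], the contributions are:

- Termination within $2^{O(n)}$ transitions, and deterministic recognition in time $2^{O(n)}$, for convergent grammars of bounded width (Theorems 4.5 and 4.7). This class contains the acyclic off-line parsable grammars and also admits cyclic structures.
- A converse: every language of nonempty strings in $\mathsf E$ has such a grammar, even an acyclic one. Both exponential bounds are therefore optimal, up to the base (Theorem 4.8).
- A proof that bounded width without convergence does not make recognition decidable (Theorem 4.10).

The constants depend on the grammar, and we do not claim that the two hypotheses can be tested.

Section 2 fixes notation. Section 3 proves the main technical result, a linear bound on certain descending sequences. Section 4 applies it to parsing. The appendix gives small examples.

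## 2 Feature Structures and Rules

### 2.1 Subsumption

Fix a finite set of features and a finite, bounded complete type hierarchy with least element $\bot$. A **multi-rooted structure** is a finite graph with a list of roots, not necessarily distinct, from which all nodes are reachable. Each node $v$ has a type $\theta(v)$ and at most one outgoing arc for each feature. A **TFS** has one root. We write $v\cdot\pi$ for the node reached from $v$ along the path $\pi$, and $|A|$ for the number of nodes of $A$.

A **morphism** $h:A\to B$ preserves roots and arcs and satisfies $\theta(v)\sqsubseteq\theta(h(v))$. There is at most one. If it exists, $A$ **subsumes** $B$, written $A\sqsubseteq B$. Structures that subsume each other are isomorphic and are identified. Strict subsumption is written $\sqsubset$.

### 2.2 Unification

A **rule** $\rho=\langle B_1,\dots,B_r\Rightarrow H\rangle$ is a multi-rooted structure with $r\ge1$ body roots and a head root. It is a **unit rule** if $r=1$.

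**Definition 2.1 (Application)** *To apply $\rho$ to TFSs $A_1,\dots,A_r$, take their disjoint union with $\rho$ and merge the root of $A_i$ with the $i$-th body root. Whenever two distinct nodes in one class both have an $f$-arc, merge the targets. Give each class the join of the types of its members; the application fails if these are inconsistent. The result $\rho(A_1,\dots,A_r)$ is the part of the quotient reachable from the head.*

We use the following standard properties of unification ([2]).

- Application is **monotone**: if $A_i'\sqsubseteq A_i$ for all $i$ and $\rho(A_1,\dots,A_r)$ is defined, then $\rho(A'_1,\dots,A'_r)$ is defined and subsumes it.
- The result has at most $|\rho|+\sum|A_i|$ nodes. Application and subsumption are computable in polynomial time.
- An applicable sequence of unit rules acts as a single unit rule, obtained by unifying each head with the next body. Its size is at most the sum of their sizes.

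## 3 Descents

### 3.1 Diagrams and Profiles

Let $u$ be a unit rule with node set $X$, body root $b$ and head root $e$. A **descent** is an application of $u$ to a TFS $A$ such that $u(A)\sqsubseteq A$.

Let $P$ be the quotient formed in this application, with natural maps $\iota:A\to P$ and $\xi:X\to P$. Let $E=u(A)\subseteq P$, and let $h:E\to A$ be the morphism. A node of $A$ is **merged** if its class has another member. The nodes of $P\setminus E$ are **discarded**.

**Definition 3.1 (Diagram)** *The **diagram** $D$ of a descent is the disjoint union of $A$ and $P$. Its three roots are the root $a$ of $A$, $\xi(b)$ and $\xi(e)$. The partial map $\gamma:D\to D$ equals $\iota$ on $A$ and $h$ on $E$. A node $v$ is **recurrent** if $\gamma^k(v)=v$ for some $k>0$, and **transient** otherwise.*

Thus $\gamma$ sends $a\cdot\pi$ to $\xi(b)\cdot\pi$, and $\xi(e)\cdot\pi$ to $a\cdot\pi$. It preserves arcs and can only make types more specific. It follows that:

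- The recurrent nodes are closed under arcs. The map $\gamma$ permutes them, preserving their types and their sets of features.
- An orbit of $\gamma$ visits a transient node at most once. If $\gamma^k(w)$ is transient, then $k<|D|$.

**Definition 3.2 (Profile)** *Fix $R\ge|u|$. An **address** consists of one of the three roots and a path of length at most $R$. A node with an address is **near**. A descent is **$R$-local** if all merged and all discarded nodes are near. Its **profile** records:*

- *which addresses are defined, which are in the domain of $\gamma$, and which are recurrent;*
- *the pairs of addresses $(p,q)$ such that $\gamma^k$ takes the node at $p$ to the node at $q$ for some $k\ge0$.*

The exponent $k$ is not recorded, so the number of profiles is bounded in terms of $R$. The nodes of $\xi(X)$ are near, and $\iota$ takes near nodes to near nodes. Hence, in an $R$-local descent, a node of $P$ that is not near has exactly one $\iota$-preimage.

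**Lemma 3.3** *Let $\lambda=|A|+|u|-|u(A)|$ be the **loss** of a descent. The descent is $R$-local for every $R\ge\max(2\lambda,|u|)$.*

**Proof:** At most $2\lambda$ nodes are merged and at most $\lambda$ are discarded. By induction on the merges in Definition 2.1, each merged node is reachable from $a$ through merged nodes. Each discarded node is reachable from $\xi(b)$, and all its ancestors are discarded. ∎

### 3.2 The Length of Descending Sequences

**Theorem 3.4 (Linear descent)** *Let $u$ be a unit rule with $c$ nodes, and let*

$$A_1\sqsupset u(A_1)\sqsupseteq A_2\sqsupset u(A_2)\sqsupseteq\dots\sqsupseteq A_m\sqsupset u(A_m).$$

*Suppose that these $m$ descents are $R$-local and have the same profile, and that the sequence $u^t(A_m)$, $t\ge0$, is eventually constant. Then $m\le(c+3)(2|A_1|+c)$.*

The idea is that after many descents, all information at transient nodes has been supplied by recent applications of $u$. One more application then reproduces it, contradicting strictness.

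Put $N=2|A_1|+c\ge|D_1|$ and $L=(c+2)N$. For the rest of the section assume, towards a contradiction, that $m>L+N$. A subscript $i$ refers to the $i$-th descent.

For $j\ge i$ there is a morphism $\varphi:D_j\to D_i$. It preserves addresses and commutes with $\xi$. It also commutes with $\gamma$ wherever $\gamma$ is defined in $D_j$, so it preserves recurrence. For $i>1$ there is a morphism $\psi:A_i\to E_{i-1}$. By uniqueness of morphisms, with $\varphi:D_i\to D_{i-1}$,

$$\gamma\psi=\varphi\ \text{ on }A_i,\qquad \psi\gamma=\varphi\ \text{ on }E_i.\tag{1}$$

For $x\in X$ write $x_i[k]=\gamma^k(\xi(x))$ in $D_i$. This node lies in $A_i$ for odd $k$ and in $P_i$ for even $k$. By (1), $\psi(x_i[k])=x_{i-1}[k-1]$ for odd $k$. Indexing the nodes of a rule by iteration numbers is familiar from work on recursive clauses ([1, 3]). Here arbitrary generalizations may intervene between the iterations.

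**Lemma 3.5** *Whether $x_i[k]$ is defined does not depend on $i$. If $x_i[k]$ is transient and has address $p$, then $k<N$ and $x_j[k]$ has address $p$ for every $j$.*

**Proof:** The map $\varphi$ takes the orbit of $\xi(x)$ in $D_j$ into its orbit in $D_1$. If the former ends, it ends at a discarded node, which is near. By the profile, the latter ends at the same step.

For the second claim, note that $\xi(x)$ has a common address in all the diagrams. So for each $j$ the profile gives a $k_j$ such that $x_j[k_j]$ has address $p$. Then $x_1[k]=x_1[k_j]$ is the node at $p$ in $D_1$, which is transient. Hence $k_j=k<N$. ∎

**Lemma 3.6 (Stability)** *Let $i>k$.*

*(a) If $x_i[k]$ is recurrent, then $x_j[k]$ is recurrent for every $j$.*

*(b) If $x_i[k]=y_i[l]$ is transient, then $x_j[k]=y_j[l]$ for every $j$.*

**Proof:** Both parts are by induction on $k$.

(a) The case $k=0$ follows from the profile. If $k$ is odd, then $x_i[k]=\gamma(r)$ for a recurrent $r\in E_i$. By (1), $x_{i-1}[k-1]=\varphi(r)$ is recurrent. Apply the induction hypothesis and then $\gamma$.

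Let $k>0$ be even. If $x_i[k-1]$ is recurrent, use the induction hypothesis. Otherwise it differs from the recurrent $\iota$-preimage of $x_i[k]$, so it is merged and has an address $(a,\pi)$. By Lemma 3.5, $x_j[k-1]$ has this address for every $j$. So $x_j[k]$ has address $(\xi(b),\pi)$, which is recurrent in the profile.

(b) If the node is near, use Lemma 3.5. Otherwise $k,l>0$. If the node lies in $P_i$, it has only one $\iota$-preimage. Then $x_i[k-1]=y_i[l-1]$, and this node is transient. If it lies in $A_i$, applying $\psi$ gives $x_{i-1}[k-1]=y_{i-1}[l-1]$, which is transient by (a). In either case apply the induction hypothesis and then $\gamma$. ∎

From now on $x[k]$ means $x_m[k]$, and $h$ means $h_m$. Call a node of $D_m$ **tame** if it is recurrent or equals some $x[k]$ with $k\le L+1$.

**Corollary 3.7** *The map $h$ is injective on the tame nodes of $E_m$.*

**Proof:** If $h(v)=h(v')$, then $\varphi(v)=\varphi(v')$ in $D_{m-1}$ by (1). Note that $m-1>L+1$. If the common image is recurrent, so are $v$ and $v'$ by Lemma 3.6(a), and $\gamma$ is injective on recurrent nodes. If it is transient, so are $v$ and $v'$, and Lemma 3.6(b) applies. ∎

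**Lemma 3.8 (Origins)** *Let $v=y[k]$ be a transient node of $A_m$, with $k\le L$. Call $x\in X$ an **origin** of $v$ if $v=x[l]$ for some $l<k+N$. Every feature of $v$ is a feature of an origin, and $\theta(v)$ is the join of the types of the origins.*

**Proof:** A *history* is a sequence $v=w_0,w_1,\dots,w_l$ built as follows. If $w_t\in A_i$ with $i>1$, then $w_{t+1}=\psi(w_t)$. If $w_t\in P_i$, then $w_{t+1}$ is an $\iota$-preimage of $w_t$. By (1), the images in $D_1$ satisfy $\gamma(\varphi w_{t+1})=\varphi w_t$.

One history is

$$z_t=y_{m-\lceil t/2\rceil}[k-t],\qquad 0\le t\le k.$$

Its members are transient by Lemma 3.6(a), and $z_k$ is near. Let $z_s$ be its first near member, with address $p$. No choice arises before a near node, so every history agrees with $z_0,\dots,z_s$ as far as it goes.

For a history with $l\ge s$, the node $\gamma^{l-s}(\varphi w_l)$ is therefore the node at $p$ in $D_1$, which is transient. So $l-s<N$. Thus every history has $l<k+N$, and none reaches $A_1$.

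Suppose a history ends at $w_l=\xi(x)$. This node is near, so $l\ge s$, and $x_1[l-s]$ has address $p$. By Lemma 3.5, both $x[l-s]$ and $y[k-s]$ have address $p$ in $D_m$. Applying $\gamma^s$ gives $x[l]=v$. Hence $x$ is an origin.

Now $\psi$ loses no feature and no type information. A node of $P_i$ has just the features of its preimages under $\iota$ and $\xi$, and its type is the join of theirs. By induction on the finite tree of histories, every feature of $v$ belongs to an origin, and $\theta(v)$ subsumes the join of the types of the origins. Conversely, $\theta(x)\sqsubseteq\theta(x[l])$ for every origin $x$. ∎

Call an arc of $A_m$ **young** if its source is recurrent, or if it has the form $x[l]\xrightarrow{f}x'[l]$ for an arc $x\xrightarrow{f}x'$ of $u$ and some $l\le L$. Let $Y$ consist of the nodes and arcs on paths of young arcs from the root. We regard $Y$ as a TFS in which all types are $\bot$.

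The root is $e[1]$. So each transient node of $Y$ has the form $x[l]$ with $l\le L$, and we call the least such $l$ its **age**.

**Lemma 3.9** *No path in $Y$ leads from a transient node $x[k]$ to $x[k']$ with $N<k<k'\le L$.*

**Proof:** Suppose that $x[k]\cdot\pi=x[k']$ in $Y$. Let $M$ be the eventual value of $u^t(A_m)$. We transfer this path to the diagram $D_M$ of the descent $u(M)=M$.

*Step 1: $Y$ contains all merged nodes of $A_m$ and all arcs leaving them.* A transient merged node in $Y$ has age less than $N$ by Lemma 3.5, so its arcs are young by Lemma 3.8. The arcs of recurrent nodes are young by definition. The claim follows because merged nodes are reachable from the root through merged nodes.

Consequently, applying $u$ to $Y$ performs the same merges as applying it to $A_m$, and the quotient $P_Y$ is a subgraph of $P_m$. Moreover, if $w\in A_m$ and $\iota(w)\in P_Y$, then $w\in Y$: either $w$ is merged or it is the only member of its class.

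*Step 2: $Y\sqsubseteq M$.* For $v\in Y$ let $\sigma(v)$ be its tame $h$-preimage, which is unique by Corollary 3.7. Thus $\sigma(x[l])=x[l-1]$ for $l\le L$, and $\sigma$ takes recurrent nodes to recurrent nodes. It takes the root to $\xi(e)$. It takes each arc of $Y$ either to the image of an arc of $u$ or to the $\iota$-image of a young arc.

By Step 1 and induction along paths, all these images lie in $P_Y$. Hence $Y\sqsubseteq u(Y)$. Monotonicity gives $Y\sqsubseteq u^t(Y)\sqsubseteq u^t(A_m)$ for every $t$, so there is a morphism $\chi:Y\to M$.

*Step 3: properties of $\chi$.* Composing $\chi$ with $\varphi:D_M\to D_m$ gives the inclusion of $Y$. So $\chi$ is injective and, by Step 1, each merged node of $A_m$ has exactly the same features as its image in $M$. Applying $u$ to $M$ therefore performs the same merges again. The merged nodes of $M$ are thus the $\chi$-images of those of $A_m$.

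Extend $\chi$ to $P_Y\to P_M$, commuting with $\iota$ and $\xi$. By uniqueness of morphisms, $\gamma\chi\sigma=\chi$ on $Y$. Hence, for $v\in Y$ and $w\in A_m$,

$$\iota(w)=\sigma(v)\quad\text{implies}\quad w\in Y\ \text{ and }\ \gamma^2(\chi w)=\chi v.$$

Induction on $l$ now gives $\chi(x[l])=x_M[l]$ whenever $x[l]\in Y$ and $l\le L$. Following a $\gamma$-cycle backwards shows in the same way that $\chi$ preserves recurrence.

*Step 4: the contradiction.* We have $x_M[k]\cdot\pi=\gamma^{k'-k}(x_M[k])$. Since $\gamma$ preserves arcs, it follows that $\gamma^{t(k'-k)}(x_M[k])=x_M[k]\cdot\pi^t$ for all $t$. So this orbit never ends, and it eventually becomes recurrent.

The node $x_M[k]$ is transient, because its image $x[k]$ is. Let $x_M[j]$, with $j\ge k>N$, be the last transient node of the orbit. Its $\gamma$-image also has a recurrent preimage. As $h_M$ is an isomorphism, $x_M[j]$ must be a merged node of $M$.

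By Step 3, $x_M[j]=\chi(w)$ for a transient merged node $w$ of $A_m$, and $w=\varphi\chi(w)=x[j]$. Lemma 3.5 gives $j<N$, a contradiction. ∎

**Proof of Theorem 3.4:** We first show that $Y$ contains every arc of $A_m$. Otherwise some path in $Y$ leads from the root to a node with an arc that is not young. That node is transient, and hence so is the whole path.

By Lemma 3.8, the last node has age greater than $L-N=(c+1)N$, and the age grows by less than $N$ along each arc. The root has age 1. For $j=1,\dots,c+1$, the first node on the path of age greater than $jN$ therefore has age less than $(j+1)N$. Write each of these $c+1$ nodes as $x[k]$, with $k$ its age. Two of them use the same $x$, contradicting Lemma 3.9.

So every node of $A_m$ is recurrent or has the form $x[l]$ with $l\le L$. It follows that $h$ is surjective and that every node of $E_m$ is tame. By Corollary 3.7, $h$ is bijective.

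Finally, $h^{-1}(v)$ has the same type and features as $v$. This is clear for recurrent $v$. For transient $v$ it follows from Lemma 3.8, because $h^{-1}(v)=x[l-1]$ whenever $v=x[l]$. Thus $h$ is an isomorphism, contradicting $u(A_m)\sqsubset A_m$. ∎

## 4 Parsing

### 4.1 Grammars and Computations

A **grammar** $G$ consists of finitely many rules, a finite lexicon assigning TFSs (*categories*) to words, and a start symbol.

The **constituents** of a string are defined inductively. A category of a word is a constituent of that word. If $A_i$ is a constituent of $w_i$ for each $i$, then $\rho(A_1,\dots,A_r)$, when defined, is a constituent of $w_1\cdots w_r$. Each constituent thus has a *derivation tree*. The **language** of $G$ consists of the strings with a constituent that unifies with the start symbol.

We recall the parser of [12]. An *item* consists of a span of the input and either a category or a specialization of a rule with a dot in its body. The state $S_0$ contains the categories of the input words and, at each position, every rule with the dot at the start. A *dot movement* unifies the element after the dot with the head of an adjacent complete item, and advances the dot.

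The state $S_{t+1}$ adds to $S_t$ every result of a dot movement on $S_t$ that is not subsumed by an item of $S_t$ with the same span and dot. The computation **terminates within $t$ transitions** if $S_t=S_{t+1}$.

**Definition 4.1 (Runs)** *A **run** of length $T$ is a sequence of constituents $A_0,\dots,A_T$, each obtained from the previous one by a unit rule of $G$. It is **irredundant** if $A_s\not\sqsubseteq A_t$ whenever $s<t$.*

**Definition 4.2 (Width and convergence)** *$G$ has **width at most $K$** if no run contains $K+1$ pairwise incomparable structures. It has **bounded width** if this holds for some $K\ge1$. It is **convergent** if $u^t(A)$ is eventually constant whenever $A$ is a constituent, $u$ is a sequence of unit rules, and $u(A)\sqsubseteq A$.*

The earlier conditions require a function with finite range that separates certain structures deriving the same substring:

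- *Off-line parsability* ([12, Definition 4.23]) separates incomparable structures.
- *Weak off-line parsability* ([13]) separates incomparable structures of which one derives the other.
- *Strong off-line parsability* ([13]) separates distinct structures of which one derives the other.

Termination is obtained in [13] under the weak condition for acyclic structures, and under the strong condition in general. Definition 4.2 covers both cases.

**Lemma 4.3** *Each of these three conditions implies bounded width. A grammar is convergent if its constituents are acyclic, or if it is strongly off-line parsable.*

**Proof:** The members of a run derive the same string, and later members derive earlier ones. So the size of the range bounds the width. Under the strong condition it even bounds the number of distinct members of a run, which gives convergence. An acyclic TFS has finitely many paths, and hence finitely many generalizations. ∎

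### 4.2 Termination

In this subsection and the next, $G$ is convergent and has width at most $K$. It has $g$ rules, with bodies of length at most $r$. Its rules and categories have at most $c$ nodes.

**Lemma 4.4** *There is a constant $C_0$ such that every irredundant run $A_0,\dots,A_T$ satisfies $T\le C_0|A_0|$.*

**Proof:** By Dilworth's theorem ([5]), a finite partial order with no antichain of size $K+1$ is a union of $K$ chains. Colour the members of the run by their chains.

Let $J=\lfloor T/K\rfloor$ and $c'=Kc$. For $0\le j<J$, the $j$-th *block* is $A_{jK},\dots,A_{(j+1)K}$. It contains two members $A_{s_j},A_{t_j}$ of one colour, with $s_j<t_j$. By irredundancy, $A_{t_j}\sqsubset A_{s_j}$. The rules between them form a unit rule $u_j$ with at most $c'$ nodes. Let $\lambda_j\ge0$ be the loss of this descent.

Let $|A_0|\le I\le J$. A step of the run adds at most $c$ nodes, so

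$$0\le|A_{IK}|\le|A_0|+c'I-\sum_{j<I}\bigl(|A_{s_j}|-|A_{t_j}|\bigr).$$

Hence $\sum_{j<I}\lambda_j\le3c'I$. Call a block *light* if $\lambda_j\le6c'$. At least half of the first $I$ blocks are light. By Lemma 3.3, the descents of light blocks are $12c'$-local.

Classify all light blocks by the colour chosen, the sequence of rules forming $u_j$, and the profile for $R=12c'$. The number of classes is at most a constant $\Gamma$. If $j<j'$ are in one class, then $A_{s_{j'}}\sqsubseteq A_{t_j}$, by the common colour and irredundancy. So Theorem 3.4 applies to each class.

A class that meets the first $I$ blocks starts at a structure with at most $2c'I$ nodes. In the entire run it therefore has at most

$$(c'+3)(4c'I+c')\le20c'^2I$$

members. Put $d=41\Gamma c'^2$. If $dI\le J$, the first $dI$ blocks include more than $20\Gamma c'^2I$ light ones. So they meet a class that the first $I$ blocks do not.

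Starting from $I=|A_0|$, this can happen at most $\Gamma$ times. Hence $J<d^{\Gamma+1}|A_0|$, and we may take $C_0=Kd^{\Gamma+1}$. ∎

**Theorem 4.5 (Termination)** *For every convergent grammar of bounded width there is a constant $C$ such that, for every string $w$ of length $n$:*

*(a) every constituent of $w$ is subsumed by one that has a derivation tree with at most $C^n$ nodes;*

*(b) the computation on $w$ terminates within $C^n$ transitions.*

**Proof:** Let $C=(r+1)(1+cC_0)$.

(a) We use induction on $n$. A constituent $A$ ends a run that starts at a category or at the result of a non-unit rule. In the second case, replace the arguments of that rule by the constituents given by the induction hypothesis. In either case we obtain a constituent $A_0$ with a tree of $s\le(r+1)C^{n-1}$ nodes. By monotonicity, some run from $A_0$ ends at a structure subsuming $A$.

A shortest such run is irredundant. Indeed, if $A_i\sqsubseteq A_j$ with $i<j$, the rules following $A_j$ could be applied to $A_i$ instead. Since $|A_0|\le cs$, Lemma 4.4 gives a tree with at most $s+cC_0s\le C^n$ nodes.

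(b) Dot movement is monotone. By induction on $t$, every item obtainable from $S_0$ by at most $t$ dot movements is subsumed by an item of $S_t$.

An obtainable item that is not lexical is a rule whose elements before the dot have been unified with constituents of consecutive substrings, of lengths $n_1,n_2,\dots$. By (a), it is subsumed by an item obtainable with at most $\sum C^{n_i}\le C^n$ dot movements. So nothing is added to $S_{C^n}$. ∎

### 4.3 Recognition

Theorem 4.5 bounds the number of states, but a state may hold very many items. To obtain exponential time we choose the order in which unit rules are applied. For a constituent $A$, let $Reach(A)$ be the set of structures on runs from $A$.

**Lemma 4.6** *$Reach(A)$ has at most $(g+1)^K$ minimal elements, and each of its members is subsumed by one of them. They can be computed in time polynomial in $|A|$, each with an irredundant run from $A$.*

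**Proof:** Store $A$ and call $visit(A)$, where $visit(B)$ does the following for each unit rule $u$ in turn:

1. If a stored structure strictly subsumes $B$, return.
2. If $u(B)$ is defined and no stored structure subsumes it, store it and call $visit(u(B))$.

The branches of the tree of calls are irredundant runs, so their length is at most $\ell=C_0|A|$. A structure that is minimal in the final store has had all unit rules tried on it. By monotonicity, every member of $Reach(A)$ is subsumed by such a structure. These structures are therefore the minimal elements of $Reach(A)$.

To bound the time, suppose that $B'$ is a child of $B$ other than the last. Test 1 did not cause a return after $visit(B')$, so nothing in the subtree of $B'$ strictly subsumes $B$. By test 2, nothing there is subsumed by $B$. Hence the nodes at which a branch takes a child other than the last are pairwise incomparable, and there are at most $K$ of them. A call is determined by its depth and by the positions and rules of these turns. So there are at most $(\ell+1)(g\ell+1)^K$ calls, each on a structure of size $O(|A|)$.

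To count the minimal elements we use a tree in the manner of Karp and Miller ([8]). For each constituent $B$, choose a minimal element $B^*\sqsubseteq B$ of $Reach(B)$. Label the root $A^*$. The children of a node $B$ are the structures $u(B)^*$, omitting those subsumed by $B$ or by an ancestor of $B$.

Each label $B$ is minimal in $Reach(B)$. So the labels on a branch are pairwise incomparable, and they lie on one run. The tree therefore has at most $(g+1)^K$ nodes. By monotonicity, every member of $Reach(A)$ is subsumed by a label, so every minimal element is a label. ∎

**Theorem 4.7 (Recognition)** *The language of a convergent grammar of bounded width is decidable in deterministic time $2^{O(n)}$.*

**Proof:** Process the substrings of the input in order of length, keeping a list for each. For a single word, start from its categories. For a longer substring, start from all results of non-unit rules on listed structures of its parts. For each starting structure $A$, list the minimal elements of $Reach(A)$.

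By induction, every constituent is subsumed by a listed constituent of the same substring. So it suffices to test the list of the whole input against the start symbol.

A listed structure is determined by an ordered tree with at most $2n-1$ nodes, each labelled by a rule or category and a number at most $(g+1)^K$. There are $2^{O(n)}$ such trees. By the calculation in Theorem 4.5(a), each listed structure has at most $cC^n$ nodes. Lemma 4.6 now gives the bound. ∎

The grammars of [13] may also have empty rules, and Theorem 4.7 extends to them under the hypotheses of that paper. Termination on the empty string gives finitely many constituents of it that subsume all the others. In each rule, unify any proper subset of the body with these and delete it; then drop the empty rules. By monotonicity, the new grammar generates the same nonempty strings. Its constituents are constituents of the old grammar and its steps are derivations there, so the proof of Lemma 4.3 applies to it.

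### 4.4 Optimality

We now write TFSs as terms. A function symbol is a type whose features are its argument positions, and distinct symbols are inconsistent. A variable is a node of type $\bot$, and "$\_$" is a fresh variable. Lists are written as in Prolog. The category of a word $a$ is the constant $a$.

We first express a step of a Turing machine as one pair of terms. That a single binary clause is computationally universal is known from [4]. We use selectors, similar to the linear Booleans of [9], so that one copy of the pair performs exactly one step.

Take a deterministic one-tape machine that never moves left from its first cell. Number both its states and its symbols $1,\dots,k$, padding if necessary. The symbol $\#$ marks the end of the used tape; it is read as a blank and is never written. In a halting state the machine stays in place and keeps its state and symbol. We may assume that it is in its accepting state only while scanning the symbol $1\ne\#$.

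Encode $i$ by $\bar i=\mathsf v(\mathsf t(X_1,\dots,X_k),X_i)$, with fresh variables at every occurrence. A configuration in state $q$ has the code $\mathsf{cfg}(\bar q,\mathit{left},\mathit{right})$. The list $\mathit{left}$ encodes the symbols left of the head, nearest first, followed by a dummy element. The list $\mathit{right}$ encodes the symbols from the head up to $\#$. Define

$$\alpha_1=\mathsf{cfg}\bigl(\mathsf v(\mathit{Tab},\mathsf r(\_,\mathit{Row})),\,[U|\mathit{Lt}],\,[\mathsf v(\mathit{Row},\mathit{Next})|\mathit{Rt}]\bigr),\qquad\beta_1=\mathit{Next}.$$

Here $\mathit{Tab}$ is the $\mathsf t$-term whose $q$-th argument is $\mathsf r(\mu_q,\mathsf t(\nu_{q,1},\dots,\nu_{q,k}))$. The marker $\mu_q$ is $\mathsf{yes}$ for the accepting state and $\mathsf{no}$ otherwise. If the machine, in state $q$ and scanning $s$, enters $q'$ and writes $s'$, then $\nu_{q,s}$ is

- $\mathsf{cfg}(\overline{q'},\mathit{Lt},[U,\overline{s'}|\mathit{Rt}])$ for a move to the left;
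- $\mathsf{cfg}(\overline{q'},[\overline{s'},U|\mathit{Lt}],\mathit{Rt})$ for a move to the right;
- $\mathsf{cfg}(\overline{q'},[U|\mathit{Lt}],[\overline{s'}|\mathit{Rt}])$ for no move.

When $s=\#$, replace $\mathit{Rt}$ in $\nu_{q,s}$ by $[\overline\#]$.

When $\alpha_1$ is unified with a code, the state selects a row and the scanned symbol selects an entry of that row. So $\beta_1$ becomes the code of the next configuration. No cycle arises: the only nodes of the old code that acquire arcs are the variables of the two selectors used, and the entries point back only into the unused parts of the tape.

If $W$ is the list of codes of $w\#$ and $q_0$ is the initial state, the initial code is $\mathit{Init}(W)=\mathsf{cfg}(\overline{q_0},[\mathsf{nil}],W)$.

**Theorem 4.8** *Every language of nonempty strings in $\mathsf E$ has a grammar in which all items are acyclic and the constituents of each string form at most four chains. On every input of length $n$, the computation for this grammar needs at least $2^n$ transitions.*

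**Proof:** Choose a machine as above and an integer $b\ge2$ such that the machine halts within $b^n$ steps on inputs of length $n\ge1$. Define a second pair

$$\alpha_0=\mathsf s(D,D',V,V'),\qquad\beta_0=\mathsf s(D,D',[D,\dots,D|V],[D',\dots,D'|V']),$$

with $b$ repetitions in each list. For $\kappa\in\{0,1\}$:

- a *fresh pair* $(f_\kappa,f'_\kappa)$ is a new copy of $(\mathsf c(\_,\alpha_\kappa),\mathsf c(\_,\beta_\kappa))$;
- a *stale pair* $(d_\kappa,d'_\kappa)$ is a copy of $(\mathsf c(\mathsf{no},\alpha_\kappa),\mathsf c(\_,\beta_\kappa))$.

For a string $w$, let $m=b^{|w|}$. For $0\le j\le m$ define

$$Q_\kappa(w,j)=\mathsf q_\kappa(W,H,T,H',T').$$

Here $W$ encodes $w\#$, and $H,H'$ are lists of $m$ elements ending in the variables $T,T'$. Their first $m-j$ positions all point to a single stale pair. Their last $j$ positions hold $j$ separate fresh pairs. Mapping the first fresh pair to the stale pair shows that $Q_\kappa(w,j+1)\sqsubset Q_\kappa(w,j)$.

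Let $F_\kappa(W,I,O)$ abbreviate

$$\mathsf q_\kappa(W,\,[\mathsf c(\mathsf{yes},I)|V],\,[\mathsf c(\_,O)|V'],\,V,\,V'),$$

with $V,V'$ fresh. The start symbol is $\mathsf{start}$. The rules, for each word $a$ and each $\kappa$, are:

1. $a\Rightarrow Q_\kappa(a,0)$
2. $\mathsf q_\kappa(W,[\_|H],[f_\kappa|T],[\_|H'],[f'_\kappa|T'])\Rightarrow\mathsf q_\kappa(W,H,T,H',T')$
3. $a,\ F_0(W,\mathsf s(d_\kappa,d'_\kappa,T,T'),\mathsf s(\_,\_,H,H'))\Rightarrow\mathsf q_\kappa([\bar a|W],H,T,H',T')$
4. $F_1(W,\mathit{Init}(W),\mathsf{cfg}(\mathsf v(\mathsf t(\mu_1,\dots,\mu_k),\mathsf{yes}),\_,\_))\Rightarrow\mathsf{start}$

Rule 2 removes the first pair and appends a fresh one. It takes $Q_\kappa(w,j)$ to $Q_\kappa(w,\min(j+1,m))$.

Consider the unification of $F_\kappa(W,I,O)$ with $Q_\kappa(w,j)$. For $j<m$ it fails, since $\mathsf{yes}$ meets $\mathsf{no}$. For $j=m$ it aligns the two lists with a shift of one position. Writing $(\alpha^{(i)},\beta^{(i)})$ for the $i$-th copy, it imposes

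$$I=\alpha^{(1)},\quad\beta^{(1)}=\alpha^{(2)},\quad\dots,\quad\beta^{(m)}=O.$$

So rule 3 applies only to $a$ and $Q_0(w,m)$. It builds lists with $bm$ stale positions, and its result is $Q_\kappa(aw,0)$. Rule 4 can apply only to $Q_1(w,m)$. It runs the machine for $m$ steps, and succeeds exactly when $w$ is accepted.

Each link in these equations is an acyclic unification that affects only the previous output and a new copy of the pair. So all items are acyclic.

The constituents of $w$ are its category (if $|w|=1$), the chains $Q_0(w,\cdot)$ and $Q_1(w,\cdot)$, and $\mathsf{start}$ (if $w$ is accepted). The final state must contain a complete item with head $Q_0(w,m)$, since no other constituent of $w$ subsumes it. Every derivation of this structure ends with at least $m\ge2^n$ applications of rule 2, each needing a separate transition. ∎

**Corollary 4.9** *The convergent grammars of bounded width generate exactly the languages of nonempty strings in $\mathsf E$. So do the grammars of bounded width with acyclic constituents.*

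By the time hierarchy theorem, some of these grammars admit no recognition in time $2^{o(n)}$. By padding, some have EXPTIME-complete languages.

It remains to show that convergence cannot be omitted. That the parser may then fail to terminate is noted in [13]. In fact recognition becomes undecidable.

**Theorem 4.10** *If cyclic structures are allowed, every recursively enumerable language of nonempty strings has a grammar in which the constituents of each string form at most four chains.*

**Proof:** Take a machine accepting the language, with accepting state $q$. Let $Z$ be the result of unifying $\alpha_1$, $\beta_1$ and $\mathsf{cfg}(\bar q,\_,[\bar1|\_])$. This succeeds, because the selected entry $\nu_{q,1}$ selects the same row and entry again. The structure $Z$ is cyclic, and $U,\mathit{Lt},\mathit{Rt}$ remain distinct variables in it. By construction, $\langle\alpha_1,\beta_1\rangle\sqsubseteq\langle Z,Z\rangle$.

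The code of an accepting configuration unifies with $Z$. Any other code fails, because its state selects a row marked $\mathsf{no}$.

Let $\Omega$ be the cyclic list $\Omega=[Z|\Omega]$. The rules, for each word $a$, are:

1. $a\Rightarrow\mathsf{in}([\bar a,\overline\#])$
2. $a,\ \mathsf{in}(W)\Rightarrow\mathsf{in}([\bar a|W])$
3. $\mathsf{in}(W)\Rightarrow\mathsf p(W,\Omega,\Omega)$, with one shared copy of $\Omega$
4. $\mathsf p(W,H,H')\Rightarrow\mathsf p(W,[\alpha_1|H],[\beta_1|H'])$
5. $\mathsf p(W,[\mathit{Init}(W)|V],V)\Rightarrow\mathsf{start}$

After $j$ applications of rule 4 the constituent is

$$B_j=\mathsf p(W,[\alpha^{(1)},\dots,\alpha^{(j)}|\Omega],[\beta^{(1)},\dots,\beta^{(j)}|\Omega]).$$

Mapping the last pair to $\langle Z,Z\rangle$ and its list cells to $\Omega$ shows that $B_{j+1}\sqsubseteq B_j$. The only other possible constituents of $w$ are a category, $\mathsf{in}(W)$ and $\mathsf{start}$.

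Applied to $B_j$, rule 5 runs the machine for $j$ steps and unifies the resulting code with $Z$. So it succeeds for some $j$ exactly when $w$ is accepted. ∎

In the grammars of Theorems 4.8 and 4.10, the function that keeps only the root type separates incomparable constituents of the same string. They therefore satisfy the condition of [12] when it is restricted to constituents. As worded, that condition also quantifies over arbitrary specializations of constituents. Our upper bounds hold under either reading, and the two constructions are claimed only under the restricted one.

## A Examples

**Well-foundedness alone gives no linear bound.** Take nodes $v_0,\dots,v_m$, with two arcs from each $v_i$ to $v_{i+1}$. Unfold this TFS into a binary tree, and then remove its leaves one at a time. This is a descending chain of length at least $2^m$ below an acyclic structure with $m+1$ nodes.

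**The linear bound is attained.** Let $u$ be $\mathsf q([\_|H],[\_|T])\Rightarrow\mathsf q(H,T)$, and let $A=\mathsf q([\mathsf{no},\dots,\mathsf{no}|T],T)$ with $m$ list elements. Each application replaces one $\mathsf{no}$ by a variable. So there are $m$ strict descents from a structure of size $O(m)$.

**Theorem 3.4 needs its last hypothesis.** Apply $X\Rightarrow\mathsf f(X)$ repeatedly to the one-node structure $\Omega=\mathsf f(\Omega)$. This produces the infinite descending chain of [13]. The loss is constant, so the descents are $R$-local for a fixed $R$, and infinitely many of them share a profile.
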